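# CLASSIC Learning from Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Pitt showed that the description logic CLASSIC can be learned from a teacher who decides subsumption but, under cryptographic assumptions, not from one who classifies the individuals of a fixed database. They asked what happens if the learner may construct new individuals. We show that CLASSIC, with partial attributes and a known finite vocabulary, is then exactly learnable with membership and equivalence queries. The time is polynomial in the sizes of the target, the vocabulary and the counterexamples, where a counterexample includes everything reachable from it.

The same holds for systems of mutually recursive CLASSIC definitions under greatest fixed point semantics, provided that recursion passes through existential restrictions on relations reserved for that purpose. The teacher answers questions about one concept, and the learner invents the others. Each of four relaxations of the proviso makes prediction as hard as it is for Boolean formulas.

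When the examples are too large to read, as in an exponentially large database, new individuals do not suffice: we prove an unconditional exponential lower bound. For databases whose only relations are attributes, polynomial time is restored if a query may also suppose that some facts are missing.

**Keywords:** description logic, CLASSIC, exact learning, membership queries, recursion, predicate invention

## 1. Introduction

An expert who knows a concept can usually say whether a particular object falls under it. It is a different matter to say whether every object fitting some description, in every possible world, falls under it. The algorithm of Frazier and Pitt (1996) for learning CLASSIC asks questions of the second kind. They also considered questions of the first kind, and proved learning hard when these are confined to the members of a given database. The case of a learner that makes up its own individuals was left open in their Section 6.

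We settle this question. The answer depends on whether the learner has time to read its examples. If it does, it can learn CLASSIC, and it can also learn recursive knowledge bases whose auxiliary concepts it is never told about.

### 1.1. Recursive CLASSIC

A *vocabulary* consists of primitives, colors (the disjoint primitives of CLASSIC), attributes, roles and links. An *interpretation* gives each individual a set of primitives and at most one color. It makes each attribute a partial function, and each role and each link a binary relation. Partial attributes are the reading under which the usual graph constructions for CLASSIC are valid (Küsters & Borgida, 2001).

For an attribute, role or link $\ell$, we write $x\ell$ for the set of *$\ell$-fillers* of $x$, the individuals to which $\ell$ relates $x$. The notation extends to words and to sets of individuals. The empty word is $\varepsilon$. The *atoms* are as follows.

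| Atom | Holds of $x$ when |
|---|---|
| (PRIM $p$) | $x$ has the primitive $p$ |
| (ONE-OF $c_1\dots c_k$), $k\ge 0$ | $x$ has one of these colors |
| (FILLS $r$ $c$) | some filler of $x$ for the role $r$ has color $c$ |
| (AT-LEAST $k$ $r$), (AT-MOST $k$ $r$) | $x$ has at least, or at most, $k$ fillers for the role $r$ |
| (SAME-AS $\alpha$ $\beta$) | the attribute words $\alpha,\beta$ are both defined at $x$ and lead to the same individual |
| (SOME $s$ $q$) | some filler of $x$ for the link $s$ belongs to the concept named $q$ |

*Descriptions* are built from atoms by AND and by (ALL $\ell$ $D$), where $\ell$ is a role or an attribute. The latter says that every $\ell$-filler satisfies $D$. Descriptions without SOME are those of CLASSIC. Number restrictions and FILLS on an attribute $a$ are definable, since (SAME-AS $a$ $a$) says that $a$ is defined and the empty ONE-OF is false.

A *terminology* is a finite set of *names*, each with one defining description. One name $q_0$ is distinguished. For example,

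```
Reliable = (AND (SAME-AS (owner city) (city))
                (AT-LEAST 2 product)
                (ALL product (SOME supplier Reliable)))
```

describes firms that are located in their owner's city and have at least two products, each with a reliable supplier.

We use greatest fixed point semantics (see Baader, 2003). On a finite interpretation, let every $q^{(0)}$ be the whole domain. Let $q^{(j+1)}$ be the set satisfying the definition of $q$ when each name $q'$ is read as $q'^{(j)}$. These sets decrease, and $q$ denotes their limit. The terminology denotes $q_0$. Induction on $j$ gives the following.

**Property 1.** *Whether $x$ belongs to a name depends only on the individuals reachable from $x$ through fillers.*

### 1.2. Learning Protocol

An *example* is a finite interpretation, listed in full, with a distinguished individual. It is positive if that individual belongs to the target. A *membership query* asks for the label of an example. An *equivalence query* proposes a terminology, and is answered by "yes" or by an example that the proposal misclassifies.

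The learner knows the vocabulary. It does not know the target's names or how many there are, and examples carry no information about them.

Throughout, $n$ is the number of symbols in the target, with a number counted as one symbol. The vocabulary has at most $v$ symbols, where $v\ge2$. The number of individuals in the largest counterexample so far is $m$. *Polynomial time* means time polynomial in $n,v,m$ at every point of the run.

Our algorithms keep a single growing interpretation, the *world*. They add individuals whose fillers may be old or new, and they never alter an old individual. By Property 1, no individual's classification ever changes. The teacher may also confine its counterexamples to a fixed database, in which case the algorithms stop with a hypothesis that is correct on that database.

### 1.3. Summary of Results

Sections 2 and 3 show that CLASSIC is exactly learnable from individuals in polynomial time, with CLASSIC hypotheses (Theorem 1). Section 4 proves our main result, that the terminologies of Section 1.1 are learnable in the same sense (Theorem 2). The number of equivalence queries is independent of the size of the counterexamples, and no hypothesis has more names than the target.

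Our language allows names only under SOME, and allows links in no other constructor. Section 5 shows why. Allowing names under ALL, over either roles or attributes, or allowing either AT-MOST or ALL on links, makes learning cryptographically hard (Theorem 3).

Section 6 treats exponentially large databases in which the learner may only look up individual facts. There, new individuals provably do not suffice for CLASSIC (Theorem 4). If all relations are attributes, new individuals together with hypothetical deletions do suffice (Theorem 5).

### 1.4. Comparison to Previous Results

Cohen and Hirsh (1994) and Frazier and Pitt (1996) use descriptions as examples. The latter repeatedly take the cross-product of two positive examples and prune it with membership queries.

Products and pruning also work on individuals when the target is preserved by homomorphisms. Polynomial-time algorithms are known for conjunctive queries and their unions (ten Cate et al., 2013; ten Cate & Dalmau, 2022), and for existential concepts under a known ontology (Funk et al., 2021, 2022). CLASSIC is not preserved by homomorphisms. Adding a filler, deleting one, or taking a product can each make a positive individual negative, and no individual is positive for all targets. For logics with ALL or number restrictions, ten Cate et al. (2024) study characterizations by finite interpretations, and obtain negative results for efficient learning with membership queries alone.

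Earlier work on recursive definitions generally makes the defined symbols available to the learner. Shapiro (1983) and Angluin (1987b) assume an oracle for each predicate or nonterminal. The ontologies of Konev et al. (2018) are learned over a known signature. Cohen (1995) learns restricted recursive programs of one or two clauses. Learning recursive constraints from examples has recently been taken up for the shape language SHACL (Gortworst et al., 2026). We know of no published polynomial-time algorithm that learns full CLASSIC from individuals, with or without recursion.

We borrow several ideas. Frazier and Pitt's product and pruning is applied in Section 2 to the attributes of an individual. Hidden names are told apart by a growing test set, as states are in Angluin (1987a). Tracing a wrong answer to a local fault follows Shapiro (1983). Two further steps are needed here. We turn a positive individual into a template with independently testable *slots*, and we use these slots to manufacture oracles for the hidden names.

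## 2. Recovering the Attribute Graph

Since ALL distributes over AND, every description is a conjunction of clauses of the following kind. Names are always interpreted as in the target.

**Definition 1.** A *clause* is a pair $(w,\varphi)$, where $w$ is a word of roles and attributes and $\varphi$ is an atom. It holds of $x$ if every member of $xw$ satisfies $\varphi$. A *frame* for a set $C$ of clauses is a prefix-closed set $W$ of words that contains $\varepsilon$ and, for each $(w,\varphi)\in C$, contains

- the word $w$;
- the word $wr$, if $\varphi$ mentions the role $r$;
- the words $w\alpha$ and $w\beta$, if $\varphi$ is (SAME-AS $\alpha$ $\beta$).

Each definition of the target has a frame of at most $n$ words: take $\varepsilon$ and one word for each occurrence of a role or attribute. Frames appear only in the analysis.

A *graph* is a rooted directed graph with edges labeled by attributes, in which every vertex is reachable and no two edges leaving a vertex have the same label. A *path* is a word that can be read from the root. The individuals reachable from $x$ by attributes form a graph $A(x)$. The product $L\times L'$ is the reachable part of the usual product of automata.

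An individual $x$ *realizes* $L$ if there is a homomorphism from $L$ to $A(x)$ that preserves the root. This homomorphism is unique, and we write $x_u$ for the image of the vertex $u$. For a set $Y$ we write $Y_u=\{y_u:y\in Y\}$. Fix a shortest path $\pi_u$ to each vertex $u$. Then $x$ realizes $L$ exactly when it satisfies the *equations* of $L$, which are the atoms (SAME-AS $\pi_ua$ $\pi_{u'}$) for the edges $u\xrightarrow{a}u'$.

**Definition 2.** A graph $L$ is *sound* for $C$ if, whenever $(w,(\text{SAME-AS }\alpha\ \beta))\in C$ and $w$ is a path of $L$, the words $w\alpha$ and $w\beta$ are paths of $L$ that end at the same vertex.

If $y$ satisfies $C$, then $A(y)$ is sound. A product of sound graphs is sound.

Suppose that $y$ realizes $L$. Create a new individual for each vertex $u$, with exactly the attribute edges of $L$. Give it the primitives, color, role fillers and link fillers of $y_u$. Call the new root $L[y]$.

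**LEMMA 1.** *If $y$ satisfies $C$ and realizes $L$, then $L[y]$ satisfies $C$ if and only if $L$ is sound for $C$.*

**Proof:** Soundness says precisely that $L[y]$ satisfies the SAME-AS clauses whose word is a path of $L$. Consider any other clause $(w,\varphi)$ of $C$. If $w$ is a path ending at $u$, then $\varphi$ concerns only data copied from $y_u$, so it holds. Otherwise $w$ first leaves $L$ at some vertex $u$. If it leaves by an attribute, the clause holds vacuously. If it leaves by a role, it continues among the fillers of $y_u$, and the clause holds because it holds of $y$. ■

Call $z$ *admissible* for $Y$ if some member of $Y$ is uncolored or has the same color as $z$. For the rest of this section, $Y$ is a nonempty set of individuals satisfying $C$, and $O$ is an oracle that decides $C$ on the individuals admissible for $Y$. List $Y$ as $y_1,y_2,\dots$ in order of creation. Edges are likewise always tried in a fixed order.

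```
Skeleton(O, Y)
1  K := Prune(A(y1))
2  For each further y in Y, K := Prune(K × A(y))
3  Return K

Prune(L)
1  While O accepts (L \ e)[y1] for some edge e, L := L \ e
2  Return L
```

*Figure 1.* Finding a small sound graph. Deleting an edge also deletes whatever becomes unreachable.

**LEMMA 2.** *The graph $K$ returned by Skeleton depends only on $C$ and $Y$. It is sound, and every member of $Y$ realizes it. If $W$ is a frame for $C$ and $W_K$ is the set of words of $W$ that are paths of $K$, then every edge of $K$ is the last edge of a path in $W_K$. In particular, $K$ has at most $|W_K|$ vertices.*

**Proof:** Every queried individual has the color of $y_1$, if any, and is therefore admissible. By Lemma 1, each query tests soundness. The first two statements follow by induction along the loop.

Suppose that an edge lies on no path in $W_K$. Deleting it preserves all those paths, including the ones required by Definition 2. The smaller graph is sound, so Prune would not have stopped. Thus every edge lies on a path in $W_K$, and $W_K$ is prefix-closed. ■

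**Definition 3.** A *slot* of $K$ is a pair $(u,\ell)$, where $u$ is a vertex and $\ell$ is a role, a link, or an attribute that labels no edge leaving $u$.

For each $(w,\varphi)\in C$, let $w_0$ be the longest prefix of $w$ that is a path of $K$, and let it end at $u$. If $w=w_0$, call $\varphi$ *local at $u$*. Otherwise write $w=w_0\ell w_1$, and put $(w_1,\varphi)$ in the set $C_{u,\ell}$.

A set $Z$ *fits* $(u,\ell)$ if its members satisfy $C_{u,\ell}$ and if $Z$, taken as a set of $\ell$-fillers, meets the FILLS, AT-LEAST, AT-MOST and SOME atoms on $\ell$ that are local at $u$. For attribute slots we consider only sets with at most one member.

**LEMMA 3.** *An individual $x$ that realizes $K$ satisfies $C$ if and only if each $x_u$ satisfies the PRIM and ONE-OF atoms local at $u$, and $x_u\ell$ fits $(u,\ell)$ for every slot.*

**Proof:** The local SAME-AS atoms hold because $K$ is sound and $x$ realizes it. Every path of $K$ that ends at $u$ leads from $x$ to $x_u$. The listed conditions therefore restate the remaining clauses. ■

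We can now test whether any set $Z$ of existing individuals fits a slot $(u,\ell)$. Build a fresh copy of $K[y_1]$, but give $u$ the $\ell$-fillers $Z$, and ask $O$. Since $K[y_1]$ satisfies $C$, all the other conditions of Lemma 3 hold. We call this a *slot test*.

For a role or attribute slot, put $Y'=Y_u\ell$. The members of $Y'$ satisfy $C_{u,\ell}$. Slot tests give an oracle $O_{u,\ell}$ that decides $C_{u,\ell}$ on every $z$ admissible for $Y'$:

- If $\ell$ is an attribute, test $\{z\}$.
- If $\ell$ is a role, choose $y\in Y$ and a member $z_0$ of $y_u\ell$ that is uncolored or has the color of $z$. Accept if $z\in y_u\ell$. Otherwise test $(y_u\ell\setminus\{z_0\})\cup\{z\}$.

In the second case $y_u\ell$ fits, and the exchange preserves its size and loses none of its colors. So the new set fits exactly when $z$ satisfies $C_{u,\ell}$.

Finally, let $W_{u,\ell}$ consist of the words $w_1$ such that $w_0\ell w_1\in W$ for some path $w_0$ ending at $u$. When nonempty, this is a frame for $C_{u,\ell}$. It is nonempty whenever $\ell$ is a role or attribute and some set fails to fit the slot. Each word of $W\setminus W_K$ leaves $K$ at exactly one slot, so

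$$|W_K|+\sum_{(u,\ell)}|W_{u,\ell}|\le |W|.\tag{1}$$

## 3. Learning a Single Definition

### 3.1. Oracles for Hidden Names

A link slot $(u,s)$ demands a witness for each of several unknown names. A slot test reveals only whether all the demands are met. We can nevertheless extract an oracle for just one of the names.

Start with a set $Z$ that does not fit the slot. A *probe* keeps a set $R$, initially $Z$. When asked about $z$, it tests $R\cup\{z\}$. If this set fits, the probe answers "yes." Otherwise it answers "no" and adds $z$ to $R$.

**LEMMA 4.** *Stop the computation at any time, and suppose that the probe's slot tests have been answered correctly. Then there is a name $q$ such that (SOME $s$ $q$) is local at $u$, no member of $Z$ belongs to $q$, and every answer of the probe is correct for $q$.*

**Proof:** The set $R$ never fits. Choose a demanded name $q$ that has no member in the final $R$. This set contains $Z$ and every rejected individual, so none of them belongs to $q$. If $z$ was accepted, then $z$ together with a subset of the final $R$ contained a member of $q$. That member is $z$. ■

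The name may depend on the stopping time. This causes no difficulty. To bound the work done up to a given moment, we stop there and read each probe as the name supplied by Lemma 4. Our hypotheses will contain atoms (SOME $s$ $\rho$), where $\rho$ is a probe, and we evaluate these atoms by calling $\rho$.

### 3.2. Explaining a Negative Example

Call PRIM, ONE-OF and FILLS atoms *simple*. The *summary* $\mathrm{Sum}(Y)$ consists of the PRIM and FILLS atoms true throughout $Y$, together with the ONE-OF atom listing the colors in $Y$ if no member of $Y$ is uncolored. It has at most $v^2$ atoms. Any individual that satisfies $\mathrm{Sum}(Y)$ is admissible for $Y$ and satisfies every simple atom true throughout $Y$. No individual satisfies $\mathrm{Sum}(\emptyset)$.

```
Explain(O, Y, x)
1  K := Skeleton(O, Y)
2  If x violates an equation φ of K, return (ε, φ)
3  If some x_u violates an atom φ of Sum(Y_u), return (π_u, φ)
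4  Find a slot (u, ℓ) that Z := x_u ℓ does not fit; let Y' := Y_u ℓ
5  If ℓ is a link, create a probe ρ from Z and return (π_u, (SOME ℓ ρ))
6  If some z in Z violates an atom φ of Sum(Y'), return (π_u ℓ, φ)
7  If O_{u,ℓ} rejects some z in Z,
       let (w, φ) := Explain(O_{u,ℓ}, Y', z) and return (π_u ℓ w, φ)
8  Let Z1 := (y1)_u ℓ
   If |Z| > |Z1|, add members of Z to Z1 one by one until it does not fit;
       return (π_u, (AT-MOST k ℓ)), where k is the last size that fit
   Otherwise add members of Z1 to Z one by one until it fits;
       return (π_u, (AT-LEAST k ℓ)), where k is the first size that fit
```

*Figure 2.* Finding a clause that excludes the negative individual $x$.

The returned clause need not follow from the target, because it may rely on coincidences among the members of $Y$. We show that it relies only on coincidences from a restricted family.

Fix a definition of the target and a frame for it with at most $n$ words. Let $F$ be the set of attribute words that occur as contiguous subwords in this frame, so that $|F|\le n^2$. We keep the same $F$ when passing to the sets $C_{u,\ell}$ and their frames. Let $\mathrm{Th}(W,Y)$ be the set of clauses $(w,\varphi)$ true throughout $Y$ such that $w\in W$ and $\varphi$ is either simple or a SAME-AS atom between words of $F$.

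**LEMMA 5.** *Let $C$, with frame $W$, be this definition or a set derived from it through slots. Let $O$ and $Y$ be as in Section 2, and let $x$ violate $C$. Then Explain has recursion depth at most $|W|$ and returns a clause $\psi$ with the following properties.*

1. *$x$ violates $\psi$.*
2. *Every individual that satisfies $C$ and $\mathrm{Th}(W,Y)$ satisfies $\psi$.*
3. *For fixed $C$ and $Y$, there are at most $|W|(n+2v^3)$ possibilities for $\psi$, with probes read as names.*

**Proof:** We use induction on $|W|$, and first check that the procedure is well defined. After line 3, $x$ realizes $K$ and satisfies all local simple atoms, since these hold on the sets $Y_u$. Lemma 3 then supplies the slot in line 4. After line 6, each $z\in Z$ is admissible for $Y'$. A recursive call therefore meets the hypotheses of the lemma, and its frame is smaller by (1).

At line 8, every member of $Z\cup Z_1$ satisfies $C_{u,\ell}$, and both $Z$ and $Z_1$ meet the local FILLS atoms. As $Z$ does not fit, $\ell$ must be a role. The sets tested in this line fit exactly when their size lies in the interval given by the local number restrictions. That interval contains $|Z_1|$ but not $|Z|$. So line 8 finds an endpoint of the interval, and returns a local atom that $Z$ violates.

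Part 1 is now immediate from the code, using Lemma 4 in line 5 and induction in line 7.

For part 2, let $x'$ satisfy $C$ and $\mathrm{Th}(W,Y)$. By Lemma 2, each vertex $u$ is the end of some path $w_u\in W_K$. If $w,w'\in W_K$ end at the same vertex, then (SAME-AS $w$ $w'$) holds throughout $Y$, and hence holds of $x'$. Thus $u\mapsto x'w_u$ is well defined and independent of the choice of $w_u$. It preserves edges, because every edge ends a path in $W_K$. So $x'$ realizes $K$, which disposes of line 2. It also shows that all paths to $u$ lead from $x'$ to the same individual $x'_u$. We take the other lines in turn.

- In line 3, $(w_u,\varphi)$ belongs to $\mathrm{Th}(W,Y)$.
- In lines 5 and 8, the returned atom is local at $u$, so $C$ requires it of $x'_u$.
- In line 6, $W_{u,\ell}$ is nonempty. Hence $w_0\ell\in W$ for some path $w_0$ to $u$, and $(w_0\ell,\varphi)$ belongs to $\mathrm{Th}(W,Y)$.
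- In line 7, every member of $x'_u\ell$ satisfies $C_{u,\ell}$. Given $(w_1,\chi)\in\mathrm{Th}(W_{u,\ell},Y')$, choose a path $w_0$ to $u$ with $w_0\ell w_1\in W$. Since $Yw_0\ell=Y'$, the clause $(w_0\ell w_1,\chi)$ belongs to $\mathrm{Th}(W,Y)$. So every member of $x'_u\ell$ also satisfies $\mathrm{Th}(W_{u,\ell},Y')$, and induction applies.

For part 3, recall that $K$ is determined by $C$ and $Y$, and hence so is $Y'$ for each slot. Apart from line 7, a vertex accounts for at most $v$ equations, $v^2$ clauses in line 3, $v^3$ clauses in line 6, and $n$ local atoms. The total is at most $n+2v^3$. There are at most $|W_K|$ vertices, so induction and (1) give the bound. ■

### 3.3. Bounding the Mistakes

To learn the definition decided by an oracle $O$, we keep a set $P$ of positive individuals and a set $H$ of clauses. Both are initially empty. A *mistake* is an individual on which $O$ and $H$ disagree.

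```
Update(O, x)
1  If O accepts x, add x to P and set H := ∅
2  Else if P is empty, add (ε, (ONE-OF)) to H
3  Else add Explain(O, P, x) to H
```

*Figure 3.* Handling a mistake. A positive mistake discards the whole hypothesis.

**LEMMA 6.** *If all answers of $O$ are correct for one name of the target, then at most*
$$M=\bigl(n(n^4+v^2+v+1)+1\bigr)\bigl(n(n+2v^3)+1\bigr)$$
*mistakes can be passed to Update.*

**Proof:** Let $C$ be the definition of that name, with frame $W$. By part 2 of Lemma 5, every clause of $H$ follows from $C$ and $\mathrm{Th}(W,P)$. This is also true of the clause in line 2, which belongs to $\mathrm{Th}(W,\emptyset)$. A positive mistake therefore violates $\mathrm{Th}(W,P)$, and adding it to $P$ strictly shrinks that set.

Fix $w\in W$. At most $n^4$ SAME-AS atoms and $v^2$ PRIM or FILLS atoms can be lost at $w$. The ONE-OF atoms at $w$ change only when $Pw$ gains a new color or its first uncolored member, which happens at most $v+1$ times. So there are at most $n(n^4+v^2+v+1)$ positive mistakes.

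Between positive mistakes, $P$ is fixed. Each negative mistake satisfies the clauses already in $H$ and violates the one that is added. The added clauses are therefore distinct, and part 3 of Lemma 5 limits them to $n(n+2v^3)$. ■

**THEOREM 1.** *CLASSIC, with partial attributes and a known finite vocabulary, is exactly learnable from individuals in time polynomial in $n,v,m$, using membership queries and at most $M+1$ equivalence queries. Every hypothesis is a CLASSIC description.*

**Proof:** Let $O$ be the teacher's membership oracle. Repeatedly conjecture $H$, add the counterexample to the world, and call Update. The target has no SOME atoms, so no probe is created. Lemma 6 bounds the number of rounds.

The sets $Y$ and $Z$ consist of individuals from counterexamples, so they have at most $Mm$ members. Each graph handled by Prune has at most $nm$ vertices. A call to a derived oracle passes through at most $n$ slot tests, each of which adds at most $n$ individuals, and it ends in at most one membership query. All the work is therefore polynomial. ■

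## 4. Learning Recursive Terminologies

An *oracle* now means either the teacher's membership oracle or a probe. We maintain a list of oracles called *leaders*, which will serve as the names of the hypothesis. Each leader $O$ has its own pair $(P_O,H_O)$, maintained by Update. A probe is *live* if it occurs in some $H_O$. A leader stays on the list even if it ceases to be live.

Each live probe $\rho$ is assigned a leader $\mathrm{lead}(\rho)$. An individual is a *conflict* if it separates a live probe from its leader, or if it is a mistake for some pair $O,H_O$.

A counterexample may contain no conflict. The true concepts could form a fixed point of our definitions without being the greatest one. To expose such an error we unwind the counterexample's links.

Call the individuals of counterexamples, and of the layers about to be defined, *data*. Given a counterexample with interpretation $I$, let $B$ be the set of all data created so far. For $j\ge0$, the *layer* $I_j$ is a fresh copy of $I$ as regards primitives, colors, attributes and roles. Write $z^j$ for the copy of $z$. For each link $s$, set

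$$z^0s=B,\qquad z^{j+1}s=\{t^j:t\in zs\}.$$

All fillers of data are again data.

```
Learn
1  The only leader is the teacher's oracle; T := ∅
2  For each live probe ρ
       let lead(ρ) be the first leader that agrees with ρ on T;
       if there is none, make ρ a leader and set lead(ρ) := ρ
3  Conjecture the terminology that defines each leader O by H_O,
       with every ρ replaced by lead(ρ) and the teacher's oracle as q0
4  If there is no counterexample, halt; otherwise add it, (I, x), to the world
5  Search I, I_0, I_1, ... in turn until a conflict z is found
6  If z separates a live probe from its leader, add z to T;
       otherwise call Update(O, z) for a leader O for which z is a mistake
7  Go to 2
```

*Figure 4.* The algorithm for terminologies.

**LEMMA 7.** *At any stopping time, each oracle $O$ can be assigned a target name $q(O)$ for which all its answers are correct. The teacher's oracle is assigned $q_0$, and distinct leaders are assigned distinct names. The name of each probe has a member among the data that existed when the probe was created.*

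**Proof:** Assign names in order of creation. A probe is created while updating an older leader $O$, and its slot tests are answered through $O$. By induction, all answers of $O$ up to the stopping time are correct for $q(O)$, including those given on behalf of later probes. In particular, the members of $P_O$ satisfy the definition of $q(O)$. By Section 2 the probe's slot tests are correct, and Lemma 4 supplies its name.

That name is demanded at the probe's slot $(u,s)$. The set $(y_1)_us$ fits this slot and consists of data, so it contains the required member. Finally, a new leader disagrees with every earlier leader on some member of $T$, so its name differs from theirs. ■

**LEMMA 8.** *The search in line 5 finds a conflict in $I$ or in one of $I_0,\dots,I_{nm}$.*

**Proof:** Suppose not. Stop after searching $I_{nm}$, and assign names by Lemma 7. For a leader $O$, let $G_O$ be the subset of $I$ that $O$ denotes in the conjectured terminology.

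Since $I$ has no conflict, the sets $q(O)\cap I$ form a fixed point of the conjectured definitions. Hence $q(O)\cap I\subseteq G_O$. So the counterexample $x$ must be positive for the conjecture and negative for the target.

We claim that $z\in G_O$ implies $z^j\in q(O)$ for all $j\le nm$. As $z^j$ is not a mistake, it suffices to show that $z^j$ satisfies $H_O$. Clauses without SOME hold of $z^j$ because they hold of $z$. Consider a clause $(w,(\text{SOME }s\ \rho))$ of $H_O$ and an individual $t\in zw$.

- If $j=0$, then $t^0s=B$, which contains a member of $q(\rho)$ by Lemma 7.
- If $j>0$, then $t$ has an $s$-filler $t'\in G_{\mathrm{lead}(\rho)}$. By induction, $t'^{\,j-1}\in q(\mathrm{lead}(\rho))$. This individual is not a conflict, so it also belongs to $q(\rho)$. It is an $s$-filler of $t^j$.

This proves the claim, and gives $x^{nm}\in q_0$.

Now let $q^{(j)}$ be the stages of the target's iteration on $I$. For every target name $q$, we have that $z^j\in q$ implies $z\in q^{(j)}$. This is trivial for $j=0$. If $z^{j+1}\in q$, then $z^{j+1}$ satisfies the definition of $q$ with all its SOME witnesses in $I_j$. By induction, their originals show that $z\in q^{(j+1)}$.

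The iteration has at most $n$ names and $m$ individuals, so it has stabilized by stage $nm$. Therefore $x\in q_0$, a contradiction. ■

**THEOREM 2.** *The terminologies of Section 1.1 are exactly learnable from individuals with membership and equivalence queries, in time polynomial in $n,v,m$. At most $(n^2+n)M+1$ equivalence queries are made. Each hypothesis is a terminology of the same language, with no more names than the target.*

**Proof:** Stop at any time. By Lemma 7 there are no more leaders than target names, and hence at most $n$. By Lemma 6 there have been at most $nM$ updates. Each update creates at most one probe. Every other round adds to $T$ an individual that separates a probe from a leader with which it previously agreed on $T$. This happens at most once for each such pair, and so at most $n^2M$ times.

By Lemma 8, each round creates at most $m(nm+2)$ data individuals. The sets $B$, $T$, $Y$ and $Z$ consist of data, so they have polynomial size. If $y$ is a data individual, then $A(y)$ has at most $m$ vertices. Thus each round makes polynomially many calls to oracles.

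A call to a probe passes through at most $n$ nested slot tests to reach the leader that created it. That leader may itself be a probe, but the chain has at most $n$ leaders, each older than the last. The call therefore adds at most $n^3$ individuals and makes at most one real membership query. Existing fillers are shared and not copied. The world and the running time consequently remain polynomial. ■

Terminologies can be evaluated in polynomial time. The standard simulation of equivalence queries by random examples (Angluin, 1988) therefore also gives PAC learning with membership queries.

## 5. The Necessity of the Restrictions

Consider four extensions of the language, each allowing one more construct:

- **(a)** (ALL $r$ $q$), for a role $r$ and a name $q$;
- **(b)** (ALL $a$ $q$), for an attribute $a$ and a name $q$;
- **(c)** (AT-MOST 1 $s$), for a link $s$;
- **(d)** (ALL $s$ $D$), for a link $s$ and a description $D$ without names.

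*Prediction* is PAC learning with no restriction on the form of the hypothesis, beyond efficient evaluation. Angluin and Kharitonov (1995) proved that Boolean formulas are not predictable in polynomial time with membership queries if any one of three problems is intractable: recognizing quadratic residues, inverting RSA, or factoring Blum integers.

**THEOREM 3.** *Suppose that, in any one of these extensions, the acyclic terminologies without SAME-AS are predictable from individuals in polynomial time with membership queries. Then so are Boolean formulas.*

**Proof:** Let $f$ be a formula in $k$ variables. It has a layered branching program of width five and polynomial length (Barrington, 1989). After padding, step $i$ reads variable $j(i)=1+((i-1)\bmod k)$, and the length $d$ depends only on $k$ and the size bound for $f$. We pass the values read by the program down to its last layer, in the manner of Donini et al. (1992).

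Take roles $t,r_1,\dots,r_k$. Let $\lambda_{j,1}$ be (AT-LEAST 1 $r_j$), and let $\lambda_{j,0}$ be (AT-MOST 0 $r_j$). These atoms associate an assignment $\xi(y)\in\{0,1\}^k$ with every individual $y$. For $b\in\{0,1\}$, define operators $N_b$ and $E$ as follows.

| Case | $N_bD$ | $ED$ |
|---|---|---|
| (a), (b) | (ALL $e_b$ $D$) | (AND $N_0D$ $N_1D$) |
| (c) | (AND (AT-MOST 1 $e_b$) (SOME $e_b$ $D$)) | (AND $N_0D$ $N_1D$) |
| (d) | (SOME $e$ (AND (PRIM $p_b$) $D$)) | (ALL $e$ $D$) |

Here $e_0,e_1$ are roles in (a), attributes in (b) and links in (c), while $e$ is a link. In every case, $EG$ forces all the fillers inspected by $N_b$ to satisfy $G$. This gives:

(∗) If $D$ and $D'$ agree on the individuals satisfying $G_1,\dots,G_h$, then $N_bD$ and $N_bD'$ agree on the individuals satisfying $EG_1,\dots,EG_h$.

For a node $g$ in layer $d$, let $D_g$ be the empty conjunction if $g$ accepts, and (AT-MOST 0 $t$) if it rejects. For a node $g$ in layer $i-1$ with successors $g_0,g_1$, let $D_g$ be the conjunction over $b\in\{0,1\}$ of

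$$N_b\bigl(\text{AND}\ \ D_{g_b}\ \ E^{d-i}(\text{ALL }t\ \lambda_{j(i),b})\bigr).$$

The target is $D_g$ for the start node. Give a name to each distinct argument of $N_b$ in cases (a)–(c), and to each distinct argument of SOME in case (d). The result is an acyclic terminology of polynomial size in the relevant extension.

*Random examples.* Given $\xi\in\{0,1\}^k$, take individuals $(i,\tau,b)$ with $0\le i\le d$, $\tau\in\{\text{on},\text{off}\}$ and $b\in\{0,1\}$. The $b'$-successor of $(i-1,\tau,b)$ is $(i,\tau',b')$, where $\tau'$ is on exactly when $\tau$ is on and $b'=\xi_{j(i)}$. In cases (a)–(c), this successor is the sole $e_{b'}$-filler. In case (d), both successors are $e$-fillers, and $p_b$ marks the individuals with last coordinate $b$. Add an individual $y$ with $\xi(y)=\xi$, by making it its own $r_j$-filler when $\xi_j=1$. Make $y$ the $t$-filler of the individuals $(d,\text{on},b)$. There are no other $t$-fillers.

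Start at $(0,\text{on},0)$. A branch that turns off meets all its requirements, since it ends without a $t$-filler. The branch that stays on follows the computation on $\xi$, and $y$ satisfies the literals imposed along it. So the example is positive exactly when $f(\xi)=1$.

*Membership queries.* Take two layered programs, of any widths, that read the variables in the order above. Suppose they agree on $\xi(y)$ for every individual $y$ of an interpretation $I$. We claim that their terminologies agree on $I$.

For $z\in\{0,1\}^i$, let $g(z)$ and $g'(z)$ be the nodes reached in the two programs by following the edge labels $z$. We show by downward induction on $i$ that $D_{g(z)}$ and $D_{g'(z)}$ agree on the individuals that satisfy

$$E^{d-i}(\text{ALL }t\ \lambda_{j(h),z_h})\quad\text{for all }h\le i.$$

Let $i=d$. If such an individual has no $t$-filler, both descriptions hold of it. If it has a $t$-filler $y$, then $z$ is the computation path on $\xi(y)$, so both nodes accept or both reject. The inductive step follows from (∗), because the condition for the last letter of $z$ is a conjunct inside $N_b$. The case $i=0$ is the claim.

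To answer a query on $I$, ask for $f(\xi(y))$ for every $y\in I$. Build a program of width at most $|I|+1$ that accepts exactly the positive assignments among these, and evaluate its terminology on $I$. This takes polynomial time and, by the claim, gives the right answer. A predictor for terminologies thus yields one for $f$. ■

## 6. Learning from Very Large Databases

In the database model of Frazier and Pitt, an example is only the key of an individual. The learner may *look up* an individual's primitives and color, and may follow an attribute forward or backward. Its time must be polynomial in $n$, $v$ and the length of a key. Theorem 1 applies to such a database whenever only polynomially many individuals are reachable from each example.

Even then, new individuals are essential. For each $\xi\in\{0,1\}^k$, take five individuals and mark the first with a primitive $p$. For each variable $j$ and each pair of permutations of five points, let an attribute act as the first permutation if $\xi_j=0$ and as the second otherwise. By Barrington's theorem, each formula $f$ has a polynomially long attribute word $w$ that fixes the marked individual exactly when $f(\xi)=1$. Consider the target with clauses $(\varepsilon,(\text{PRIM }p))$ and $(w,(\text{PRIM }p))$. Queries about members of this database amount to membership queries for $f$, so the Angluin–Kharitonov bound applies.

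### 6.1. The Insufficiency of New Individuals

We now drop the bound on reachability. A membership query may add individuals whose attribute values are new or old, but it may not change the database.

**THEOREM 4.** *For each sufficiently large $k$, there is a random choice of a database with keys of $2k$ bits, and of a CLASSIC target of size $O(k^2)$ over two attributes and one primitive, with the following property. Under a fixed distribution on examples, any algorithm that uses at most $2^{k/4}$ examples, lookups and membership queries predicts a fresh example correctly with probability at most $1/2+o(1)$. The count includes lookups made while predicting.*

**Proof:** Choose independent uniform words $\sigma_1,\dots,\sigma_{2k}$ over the attributes $\{a,b\}$, half of length $k$ and half of length $k+1$. The target is the conjunction of (PRIM $p$) and all the atoms (SAME-AS $\sigma_i$ $\varepsilon$).

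Put $h=\lfloor k/3\rfloor$. Except with probability $O(k^22^{-h})$, the words have distinct prefixes of length $h$ and distinct suffixes of length $h$. In the exceptional case choose the database arbitrarily. Otherwise form the outgoing tree of these prefixes and the incoming tree of these suffixes, and join their leaves by disjoint paths that spell the middles of the words. Let $\Phi_0$ be this graph, rooted at the root of the outgoing tree. Let $\Phi_1$ be the result of identifying the roots of the two trees. Both graphs have $O(k^2)$ vertices, and in both, $a$ and $b$ are partial injections.

The database has $2^k$ components of $2^k$ points. For each component, toss a fair coin $c$, plant $\Phi_c$, and complete $a$ and $b$ uniformly at random to permutations. Only the planted root has the primitive $p$. A key consists of a component number and a point number. The root has point number $0$, and the other points are numbered at random. Examples are uniformly chosen roots. A root is positive exactly when its coin is $1$.

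Compare this with an *ideal* experiment, defined as follows.

- Roots are labeled by their coins, and other members of the database are negative.
- An attribute lookup returns a uniformly random unseen point of the component, unless an earlier lookup determines the answer. Roots count as seen.
- A new individual $x$ is declared positive exactly when it has $p$ and $xa=xb=\{x\}$.

The ideal transcript is independent of the words $\sigma_i$. Let $Q=2^{k/4}$. Reveal the real permutations and point numbers only as they are needed. The two experiments can then be coupled to agree until one of three events occurs.

*(i) An accidental hit.* The learner looks up an unseen key that belongs to the planted graph, or a new lookup along an unplanted edge returns a planted or seen point. Each lookup does this with probability $O((Q+k^2)2^{-k})$.

*(ii) A guessed prefix or suffix.* The lookups trace, from some root, the first $h$ letters of a word $\sigma_i$ forward or its last $h$ letters backward. Until (i) or (ii) occurs, the explored part of each planted graph lies within its two trees, so a new planted edge leads to an unseen point. The ideal experiment traces at most $Q$ words of length $h$ from roots. The probability of (ii) is therefore $O(kQ2^{-h})$.

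*(iii) A wrongly labeled new individual.* The ideal answer "yes" is always right. Consider a new $x$ with $p$ for which, say, $xa\ne\{x\}$. A path that enters the database never returns to $x$. So the query alone determines which words lead from $x$ to $x$. Let $\theta$ and $\theta'$ be the fractions of such words of lengths $k$ and $k+1$. If $w$ returns to $x$, then $wa$ does not. Hence $\theta'\le1-\theta/2$, and so $\theta\theta'\le1/2$. In the ideal experiment, all the $\sigma_i$ return with probability $(\theta\theta')^k\le2^{-k}$.

Summed over the run, these events have probability $o(1)$. In the ideal experiment, the coin of a fresh example has been revealed with probability at most $Q2^{-k}$. Otherwise it is independent of everything the algorithm sees. ■

Descriptions over attributes can be evaluated by lookups. Theorem 4 therefore also rules out polynomial-time exact learning of CLASSIC in this model.

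### 6.2. Hypothetical Deletions

A *what-if query* is a membership query that may also list some attribute values of the database, to be treated as undefined for that query only. Such queries overcome both Theorem 4 and the hardness result of Frazier and Pitt, whose database also has only functional relations.

**THEOREM 5.** *Over databases with no roles or links, CLASSIC is learnable with what-if queries and at most $M$ counterexamples, in time polynomial in $n$, $v$ and the length of a key.*

**Proof:** Run the algorithm of Theorem 1 directly on the database. Attributes have at most one filler, so every set $Y$ has at most $M$ members. The only step that could read too much is the construction of $A(y)$ in Skeleton. The analysis uses only that this graph is sound, is realized by $y$, and is determined by $C$ and $y$. We replace it by a small subgraph with the same properties.

The derived oracles remain correct under hypothetical deletions. They build new individuals that enter the database only through the individual being asked about, and Lemma 3 holds in the modified interpretation as well.

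Explore outward from $y$ in a fixed order. For each untested edge that leaves $y$ or a vertex reached by kept edges, ask whether $y$ still satisfies $C$ when that edge is added to the current list of deletions. If it does, leave the edge on the list. Otherwise keep the edge.

Whether $y$ satisfies $C$ depends only on the individuals $yw$ for $w\in W$. A kept edge therefore lies on a path from $y$ labeled by a word of $W$, and the original database has at most $n-1$ such edges. So the exploration ends after at most $nv$ tests. At that point the kept edges form the entire attribute graph of $y$ in the modified database, where $y$ satisfies $C$. They thus form a sound subgraph of $A(y)$ with at most $n$ vertices, determined by $C$ and $y$. ■

## 7. Summary

A teacher who can only classify individuals can teach CLASSIC in polynomial time, provided that the learner may construct individuals and can read its counterexamples. The same teacher can teach a terminology that is recursive through links, without ever being asked about its auxiliary concepts. Each of the four extensions in Section 5 destroys this result under standard cryptographic assumptions. When counterexamples are too large to read, new individuals are not enough, although hypothetical deletions repair the loss for databases of attributes.

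Our positive results use partial attributes, and we have not treated a teacher who insists that every attribute of a queried individual be defined. We also leave open whether Theorem 2 extends to inverse links, and what the right analogue of Theorem 5 is for databases with roles.
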